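# A Short Proof of Convergence and Finite Termination of DR-DAQP

Claude

*Autonomous unpublished manuscript*

**Abstract.** DR-DAQP, due to Arnström, Benenati and Belgioioso, solves strongly monotone affine variational inequalities (AVIs) by interleaving Douglas–Rachford iterations with active-set corrections. Its authors showed that it always converges, and that it stops at the exact solution under linear independence and strict complementarity. We give an elementary proof of both theorems, for the same algorithm and under the same hypotheses. The proof rests on one equation: the difference between the stationarity conditions of the subproblem and of the AVI. An inner product in this equation gives linear convergence, and a limit in it identifies the active set. Neither operator-splitting theory nor parametric programming is used.

## I. Introduction

Variational inequalities describe equilibria of constrained games, and they are affine when the costs are quadratic and the constraints linear [1]. A game-theoretic controller has to solve such a problem at every sampling instant, so it benefits from a solver that reaches the exact solution in finitely many steps.

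This paper concerns one such solver, DR-DAQP [2]. Its two guarantees are global convergence [2, Thm. 1] and finite termination [2, Thm. 2]. The only proof of them that we know is the original one, which relies on the theory of Douglas–Rachford (DR) splitting and on the theory of multiparametric quadratic programs (QPs). We show that one short computation replaces both.

### Related work on convergence and identification

The earlier work concerns three parts of the argument. First, *convergence of the splitting*. In [2], the basic iteration is identified, through [3], as a preconditioned DR method for two monotone operators. Convergence then comes from Giselsson's theorem [4, Thm. 6.5], which rests on contraction estimates for reflected resolvents. Our Lyapunov function is the classical one for DR splitting [5], written in the variables of the algorithm. We estimate it by testing the problem and the subproblem against each other's solutions. This device comes from the projection and contraction methods of He [6] and of Solodov and Tseng [7].

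Second, *identification of the active set*. The proof in [2] compares the optimality conditions of the AVI and of the QP subproblem at the solution, transfers the regularity assumptions to that QP, and invokes the description of critical regions in [8, Thm. 2]. We make the comparison at the iterates instead. The principle that a vanishing stationarity residual forces identification at a nondegenerate solution goes back to Calamai and Moré [9] and Burke and Moré [10]. See [11] for projection methods, [12] for DR splitting, and [13], [14] for degenerate problems.

Third, *control of the Newton steps*. Here we keep the counting argument of [2]: there are finitely many index sets, so only finitely many Newton steps can be accepted. Counting index sets also gives termination of pivoting methods such as [15], but those are different algorithms.

### Contributions

1. We prove convergence (Theorem 1) by expanding one square (Lemma 1). No resolvents, maximal monotonicity or change of variables are needed.
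2. We prove finite termination (Theorem 2) from an equation already obtained for Lemma 1. That lemma controls the QP solutions as well as the iterates, so we need no sensitivity result for the QP, not even continuity of its solution map.
3. We note that, for a small variant of the algorithm, the same reasoning gives termination at degenerate solutions (Remark 2).

## II. Problem Formulation

### A. Affine variational inequalities

Let $H\in\mathbb R^{n\times n}$, $f\in\mathbb R^n$, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and suppose that $\mathcal X=\{x\mid Ax\le b\}$ is nonempty. The AVI asks for $x\in\mathcal X$ with
$$
(Hx+f)^\top(y-x)\ge 0\qquad\text{for all }y\in\mathcal X. \tag{1}
$$

**Assumption 1.** The matrix $H_s:=\tfrac12(H+H^\top)$ is positive definite.

We take from the literature only the two textbook facts that [2] also uses to pose the problem. Under Assumption 1, an AVI on a nonempty polyhedron has exactly one solution [1, Thm. 2.3.3]. Moreover, $x$ solves (1) exactly when some $\lambda\in\mathbb R^m$ satisfies the Karush–Kuhn–Tucker (KKT) conditions [1, §1.2]
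$$
Hx+f+A^\top\lambda=0,\qquad 0\le\lambda\perp b-Ax\ge0. \tag{2}
$$
We write $x^*$ for the solution and fix a multiplier $\lambda^*$ for it. For a symmetric positive definite $M$, we put $\|v\|_M^2=v^\top Mv$.

### B. Active-set structure

Let $\mathcal A=\{i\mid A_ix^*=b_i\}$, so that $\lambda^*$ vanishes outside $\mathcal A$. An index set $W\subseteq\{1,\dots,m\}$ selects rows $A_W$ and entries $b_W$, and defines the linear system
$$
Hx+f+A_W^\top\lambda_W=0,\qquad A_Wx=b_W. \tag{3}
$$
This is the KKT system of the AVI on the affine set $\{x\mid A_Wx=b_W\}$. Whenever that set is nonempty, (3) is therefore solvable and its $x$-component is unique. If the rows of $A_W$ are linearly independent, then $\lambda_W$ is unique too. For $W=\mathcal A$, the pair $(x^*,\lambda^*_{\mathcal A})$ is a solution.

## III. The DR-DAQP Algorithm

### A. The QP subproblem

Fix $\rho>0$ and put $\tilde H=\rho I+H_s$. The subproblem at a point $z$ is
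$$
\mathrm{QP}(z):\qquad \min_{Ax\le b}\ \tfrac12x^\top\tilde Hx+\big(f+(H-\tilde H)z\big)^\top x .
$$
Its unique minimizer $y$ is characterized by the existence of $\mu\in\mathbb R^m$ with
$$
Hz+f+\tilde H(y-z)+A^\top\mu=0,\qquad 0\le\mu\perp b-Ay\ge0. \tag{4}
$$
The QP solver returns $y$ and an index set $W$. We require only that, for some such $\mu$,
$$
\{i\mid\mu_i>0\}\ \subseteq\ W\ \subseteq\ \{i\mid A_iy=b_i\}. \tag{5}
$$
This holds for the full active set of $y$, which is the set analyzed in [2]. It also holds for the final working set of an active-set solver. Since $A_Wy=b_W$, system (3) is solvable for every returned $W$.

### B. The iteration

We restate [2, Alg. 2], run in exact arithmetic until it returns. A returned multiplier is extended by zeros to $\mathbb R^m$.

**Algorithm 1 (DR-DAQP [2]).** Start from any $z_0\in\mathbb R^n$, any index set $\mathcal A_{-1}$, and $\delta=\infty$. For $k=0,1,2,\dots$:

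1. Solve $\mathrm{QP}(z_k)$ to obtain $(y_k,\mathcal A_k)$.
2. If $\mathcal A_k\ne\mathcal A_{k-1}$, go to Step 7.
3. Solve (3) with $W=\mathcal A_k$ to obtain $(\tilde z_k,\lambda_k)$.
4. If $\lambda_k\ge0$ and $A\tilde z_k\le b$, **return** $(\tilde z_k,\lambda_k)$.
5. Solve $\mathrm{QP}(\tilde z_k)$ to obtain $(\tilde y_k,\mathcal A_k)$, overwriting $\mathcal A_k$.
6. If $\|\tilde y_k-\tilde z_k\|<\delta$, *accept the Newton step*: set $y_k\leftarrow\tilde y_k$, $z_k\leftarrow\tilde z_k$ and $\delta\leftarrow\|\tilde y_k-\tilde z_k\|$.
7. Set $z_{k+1}=(\rho I+H)^{-1}\big(\rho y_k+Hz_k+\tfrac12H_s(y_k-z_k)\big)$.

Step 7 can be written as
$$
Gz_{k+1}=Gz_k+P(y_k-z_k),\qquad G:=\rho I+H,\quad P:=\rho I+\tfrac12H_s. \tag{6}
$$
The matrix $P$ is symmetric positive definite. The matrix $G$ is invertible, because its symmetric part $\tilde H$ is positive definite.

### C. Convergence analysis

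The following statements are Theorems 1 and 2 of [2]. Both are proved in the appendix.

**Theorem 1 (Convergence).** *Let Assumption 1 hold. Either Algorithm 1 returns a solution of (2), whose primal part is then $x^*$, or it runs forever and both $z_k$ and $y_k$ converge R-linearly to $x^*$.*

Two further hypotheses exclude the second alternative.

**Assumption 2 (LICQ).** The matrix $A_{\mathcal A}$ has full row rank.

**Assumption 3 (Strict complementarity).** Every entry of $\lambda^*_{\mathcal A}$ is positive.

Under Assumptions 1 and 2, $(x^*,\lambda^*)$ is the only solution of (2).

**Theorem 2 (Finite termination).** *Under Assumptions 1–3, Algorithm 1 returns $(x^*,\lambda^*)$ after finitely many iterations.*

## IV. Conclusion

Both guarantees of DR-DAQP follow from subtracting the stationarity condition in (2) from the one in (4), together with a count of the Newton steps. The proof gives a linear rate, although it does not aim at the tight contraction factor of [4].

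We have not determined whether Algorithm 1, with Step 2 unchanged, can run forever when strict complementarity fails.

## V. Appendix

Let $z$ be any point and let $(y,\mu)$ satisfy (4). Subtracting $Hx^*+f+A^\top\lambda^*=0$ from (4) gives
$$
H(z-x^*)+\tilde H(y-z)=A^\top(\lambda^*-\mu). \tag{7}
$$
We measure the error by
$$
V(z):=\|G(z-x^*)\|_{P^{-1}}^2,
$$
which is a positive definite quadratic form in $z-x^*$.

**Lemma 1.** *Let Assumption 1 hold. If $y$ solves $\mathrm{QP}(z)$ and $Gz^+=Gz+P(y-z)$, then*
$$
V(z^+)\le V(z)-\|z-x^*\|_{H_s}^2-\|y-x^*\|_{H_s}^2 .
$$

*Proof.* Put $e=z-x^*$ and $d=y-z$. Take the inner product of (7) with $e+d=y-x^*$. Using $H+\tilde H=G+H_s$ on the left and complementarity on the right, we get
$$
d^\top Ge+d^\top H_se+\|e\|_{H_s}^2+\|d\|_{\tilde H}^2
=\lambda^{*\top}(Ay-b)+\mu^\top(Ax^*-b)\le0 .
$$
We combine this with $P\preceq 2P=2\tilde H-H_s$ to obtain
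$$
\begin{aligned}
V(z^+)-V(z)&=\|Ge+Pd\|_{P^{-1}}^2-\|Ge\|_{P^{-1}}^2\\
&=2d^\top Ge+\|d\|_P^2\\
&\le-2\|e\|_{H_s}^2-2d^\top H_se-\|d\|_{H_s}^2\\
&=-\|e\|_{H_s}^2-\|e+d\|_{H_s}^2 .\qquad\blacksquare
\end{aligned}
$$

### Proof of Theorem 1

A returned pair satisfies (2): system (3) gives stationarity and complementarity, and Step 4 checks the inequalities. Suppose now that the algorithm runs forever.

The index set used in Step 3 determines $\tilde z_k$, and hence $\tilde y_k$. So $\delta$ has at most $2^m$ possible finite values. Every accepted Newton step strictly lowers $\delta$, so none is accepted from some iteration $k_0$ on.

Choose $c\in(0,1)$ such that $cV(z)\le\|z-x^*\|_{H_s}^2$ for all $z$. For $k\ge k_0$, Lemma 1 and (6) give
$$
V(z_{k+1})+\|y_k-x^*\|_{H_s}^2\le(1-c)V(z_k).
$$
By induction, both terms on the left are at most $(1-c)^{k+1-k_0}V(z_{k_0})$. $\blacksquare$

### Proof of Theorem 2

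By Theorem 1, the only possible output is $(x^*,\lambda^*)$. Suppose that the algorithm runs forever, so that $z_k,y_k\to x^*$. For $k\ge k_0$, the points $z_k,y_k$ are those of Step 1. Let $W_k$ be the index set obtained in that step, and let $\mu_k$ be a multiplier for it as in (4) and (5).

A constraint that is slack at $x^*$ is slack at $y_k$ for large $k$. By (5), for such $k$ we have $W_k\subseteq\mathcal A$, and $\mu_k$ vanishes outside $\mathcal A$. Then (7) reads
$$
A_{\mathcal A}^\top(\lambda^*-\mu_k)_{\mathcal A}=H(z_k-x^*)+\tilde H(y_k-z_k)\ \longrightarrow\ 0 .
$$
Assumption 2 gives $\mu_k\to\lambda^*$. By Assumption 3, $\mu_k$ is eventually positive on $\mathcal A$. Hence (5) gives $W_k=\mathcal A$ for all $k$ from some $k_1$ on.

Step 3 is reached at iteration $k_1$ or $k_1+1$. Indeed, if it is skipped at iteration $k_1$, then so is Step 5. In that case $\mathcal A_{k_1}$ remains equal to $\mathcal A$, and the two sets compared at iteration $k_1+1$ agree.

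Step 3 thus solves (3) with $W=\mathcal A$. By Assumption 2, the only solution is $(x^*,\lambda^*_{\mathcal A})$, and Step 4 returns it. This is a contradiction. $\blacksquare$

### Two variants

The proofs above do not depend on the following remarks.

**Remark 1 (Longer stabilization).** As in [2, Rem. 2], Step 2 may require the index set to be unchanged for $K$ consecutive iterations. The proof of Theorem 1 does not use Step 2. In the proof of Theorem 2, each iteration $k\ge k_1$ either returns or leaves $\mathcal A_k=\mathcal A$, so Step 3 is reached by iteration $k_1+K$. Both theorems therefore hold for this version.

**Remark 2 (Degenerate solutions).** Suppose that Step 2 is deleted and that the QP solver only returns sets $W$ for which $A_W$ has full row rank. Then Assumption 1 alone gives finite termination. Otherwise $z_k,y_k\to x^*$ as before, and Step 1 returns some set $W$ infinitely often. Along those iterations $A_Wy_k=b_W$, so $A_Wx^*=b_W$. Also, (7) gives $A_W^\top(\mu_k)_W\to A^\top\lambda^*=-(Hx^*+f)$. By the rank condition, $(\mu_k)_W$ converges along those iterations to some $\bar\mu\ge0$, and $(x^*,\bar\mu)$ is the only solution of (3) for $W$. Step 4 would have returned it, a contradiction.
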